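# Prediction of mixed processes from noisy filter outputs: exact error orders and optimal filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer records the past of a finite-energy process and of its image under a non-causal filter, both with error $\delta$, and has to predict a convolution integral over future times. We find the minimax error up to constant factors for rational kernels with simple poles. The result covers all non-constant step filters and, under two non-degeneracy conditions, piecewise analytic filters. The error has the order $\delta^\theta|\log\delta|^\beta$. Here $\theta$ is given by a free boundary problem, and $\beta$ can be non-zero only when a pole lies at a junction of the free boundary. For an exponential kernel, the best order among step filters with $n$ jumps is $\delta^{1/2}|\log\delta|^{1/n-1/2}$. For the same kernel, a suitably tuned triangular low-pass filter beats the best ideal low-pass filter by the factor $|\log\delta|^{1/6}$.

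**Key words**: prediction, low-pass filters, noisy observations, Hardy spaces, matrix spectral factorization, free boundaries.

**AMS classification**: 60G25, 93E10, 47A68, 35R35.

## 1 Introduction

Dokuchaev (2008) showed that band-limited and high-frequency processes are predictable in a weak sense. He deduced that any finite-energy process is predictable for an observer who also has the past output of an ideal low-pass filter, and he noted that his predictors are not robust. Later papers treat discrete time, noise bounds for particular predictors, and unbounded signals (Dokuchaev (2012, 2023, 2024)).

We ask how accurately this observer can predict when the records are noisy, and whether the ideal filter is the most useful one to observe.

For an ideal filter, the problem splits into two scalar problems of analytic continuation. Power laws for such problems are well understood (see, e.g., Trefethen (2020), Grabovsky and Hovsepyan (2021)), and we claim no novelty in this case. For a filter with three or more pieces, one has to factorize a nearly singular $2\times2$ matrix function whose values do not commute. Even for step filters this leads to a monodromy problem for a Fuchsian system (Ehrhardt and Spitkovsky (2002)).

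We find the exact order of the error, including the logarithmic factor, for kernels with simple poles and for all step filters and non-degenerate piecewise analytic filters. This precision is needed to compare filters. For an exponential kernel, many of them reach the best exponent $1/2$, and only the logarithm separates them.

Several ideas are borrowed. The free boundary problem is the segregation model of Conti, Terracini and Verzini (2005), whose solutions are harmonic maps into a tree. Their uniqueness was studied by Wang and Zhang (2010), and their description by Hopf differentials is known (see, e.g., Lanzara *et al* (2024)). Harmonic maps into trees and buildings describe exponential growth rates in WKB theory (Katzarkov *et al* (2015)). Related configurations of subharmonic functions occur in Eremenko and Sodin (1991). The use of a local model at the junctions follows Deift and Zhou (1993). Our main new tool is a maximum principle for vector functions, with constants independent of $\delta$.

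## 2 Definitions

Let $\mathbb C^+=\{\operatorname{Re}p>0\}$, and let $H^2$, $H^\infty$ be the Hardy spaces on $\mathbb C^+$. The Fourier transform of $x:\mathbb R\to\mathbb C$ is $X(i\omega)=\int e^{-i\omega t}x(t)\,dt$. We write $a\asymp b$ if $c\le a/b\le C$ for all small $\delta$. Positive constants $c,C$ may depend on the filter and the kernel, but not on $\delta$.

**Definition 1.** Let $\mathcal K$ be the class of non-zero kernels $k$ that vanish for $t>0$ and whose transform $K$ is a strictly proper rational function with all poles in $\mathbb C^+$.

**Definition 2.** Let finitely many *break points* divide the circle $\mathbb R\cup\{\infty\}$ into open arcs. Let these arcs be grouped into non-empty sets $E_1,\dots,E_N$, $N\ge2$, with adjacent arcs in different sets. A *piecewise analytic filter* is a function $\varphi$ with $\varphi(\omega)=\Phi_j(i\omega)$ on $E_j$. The *pieces* $\Phi_j$ are required to be pairwise distinct, holomorphic in $\mathbb C^+$, and holomorphic near the closure of $iE_j$ in the Riemann sphere. If all pieces are constants, $\varphi$ is a *step filter*.

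Let $x_\varphi$ be the process with transform $\varphi X$. The observer has the records $x_0=x+\eta_0$ and $x_1=x_\varphi+\eta_1$, and predicts
$$y(t)=\int_t^{\infty}k(t-s)x(s)\,ds .$$

**Definition 3.** A *predictor* is any map $(x_0,x_1)\mapsto\hat y$, possibly nonlinear, such that for every $t$ the restriction of $\hat y$ to $(-\infty,t)$ depends only on the records on $(-\infty,t)$. For $r\in[2,\infty]$, set
$$e_r(\delta)=\inf_{\text{predictors}}\ \sup\big\{\|y-\hat y\|_{L_r}:\ \|x\|_{L_2}\le1,\ \|\eta_0\|_{L_2}\le\delta,\ \|\eta_1\|_{L_2}\le\delta\big\}.$$

**Definition 4.** The *segregated state* for $E_1,\dots,E_N$ consists of continuous functions $u_j:\mathbb C^+\to[0,1]$ such that

- $u_iu_j=0$ for $i\ne j$;
- $u_j$ is subharmonic, and $\hat u_j=u_j-\sum_{i\ne j}u_i$ is superharmonic;
- $u_j\to1$ at every point of $iE_j$.

We set
$$\rho=\sum_j u_j,\qquad D_j=\{u_j>0\},\qquad \theta=\frac{1-\rho}2 .$$

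This state exists and is unique by Lemma 2 below. We say that the pieces $\Phi_j$ with $p\in\overline{D_j}$ *meet* at $p$. A point of $\mathbb C^+$ where at least three pieces meet is a *junction*.

By the same lemma, there are finitely many junctions. Near each of them, $\{\rho>0\}$ consists of $m\ge3$ sectors, and we call $m$ the *order* of the junction. Each sector lies in some $D_j$. The values of the corresponding pieces at the junction, listed counterclockwise, are denoted by $c_0,\dots,c_{m-1}$.

**Definition 5.** A piecewise analytic filter is *regular* if, at each junction, either exactly three pieces meet or all pieces that meet are constants.

All step filters are regular, and so are all piecewise analytic filters with $N\le3$.

## 3 The main result

### 3.1 The order of the prediction error

**Theorem 1.** *Let $\varphi$ be regular, $k\in\mathcal K$, and $r\in[2,\infty]$. Assume that every pole $\lambda$ of $K$ is simple, and that the pieces meeting at $\lambda$ take distinct values there (this is automatic for step filters). Then*
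$$e_r(\delta)\asymp\max_\lambda\ \delta^{\theta(\lambda)}|\log\delta|^{\beta(\lambda)},$$
*and this order is attained by linear time-invariant predictors. If $\lambda$ is not a junction, then $\beta(\lambda)=0$. At a junction of order $m$, the number $\beta$ depends only on $c_0,\dots,c_{m-1}$, and the following holds.*

(i) $|\beta|\le\frac12-\frac1m$.

(ii) *If $c_l=b+de^{-2\pi il/m}$ for some $b,d\in\mathbb C$ and all $l$, then $\beta=\frac1m-\frac12$.*

(iii) *If $m=3$ and the values are not of this form, then $\beta=\frac16$.*

(iv) *If $m=4$, then $|\beta|=|\arg\tau|/(4\pi)$, where $|\arg\tau|\le\pi$ and*
$$\tau=\frac{(c_1-c_0)(c_3-c_2)}{(c_1-c_2)(c_3-c_0)} .$$

Thus the power of $\delta$ is determined by the poles and the bands $E_j$. The shape of the filter on the bands affects only the logarithm and the constants.

### 3.2 Optimal filters

**Theorem 2.** *Let $n\ge2$ and $r\in[2,\infty]$.*

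(i) *For every regular filter with at most $n$ break points and every $k\in\mathcal K$, there is $c>0$ such that, for small $\delta$,*
$$e_r(\delta)\ge c\,\delta^{1/2}|\log\delta|^{\frac1n-\frac12}.$$

(ii) *Let $k(t)=e^{at}$ for $t\le0$, where $a>0$. Let $\varphi(\omega)$ be the $n$th root of unity nearest to $(i\omega+a)/(i\omega-a)$. This step filter has $n$ break points, and $e_r(\delta)\asymp\delta^{1/2}|\log\delta|^{\frac1n-\frac12}$.*

## 4 On models with low-pass filters

**Corollary 1.** *Let $k(t)=e^{at}$ for $t\le0$, where $a>0$, and let $r\in[2,\infty]$.*

(i) *Let $\varphi$ be a step filter equal to the indicator of a set $E$, and let $h$ be the harmonic measure of $iE$ at $a$. Then $e_r(\delta)\asymp\delta^{\min(h,1-h)}$. For the ideal low-pass filter with cutoff $\Omega$, we have $h=\frac2\pi\arctan(\Omega/a)$. The best cutoff is $\Omega=a$, and it gives the order $\delta^{1/2}$.*

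(ii) *For the triangular (Fejér) filter $\varphi(\omega)=\max(0,1-|\omega|/\Omega)$ with $\Omega=\sqrt3\,a$,*
$$e_r(\delta)\asymp\delta^{1/2}|\log\delta|^{-1/6}.$$

By Theorem 2, these two filters have the optimal order for this kernel among all piecewise analytic filters with two and with three break points, respectively.

The next statement covers trapezoidal and raised-cosine filters.

**Corollary 2.** *Let the break points of a piecewise analytic filter be $\pm\Omega_1,\pm\Omega_2$, where $0<\Omega_1<\Omega_2$ and $\Omega_2/\Omega_1\ne3+2\sqrt2$. Then the filter is regular.*

## 5 Proofs

Let $V=(1,\varphi)^\top$ and $W=VV^*+\delta^2I$. This matrix function is positive, bounded and boundedly invertible. By the theorem of Wiener and Masani (1957), $W=AA^*$ on $i\mathbb R$, where $A$ and $A^{-1}$ have entries in $H^\infty$. We have $\det W=\delta^2(1+|\varphi|^2+\delta^2)$ and $(-\varphi,1)V=0$. Applying the maximum principle to $(\det A)^{\pm1}$ and to $A$, we get
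$$|\det A|\asymp\delta,\quad |A|\le C\quad\text{in }\mathbb C^+;\qquad |(-\varphi,1)A|\le C\delta\quad\text{on }i\mathbb R. \tag{1}$$
Let $\alpha$ be the first row of $A$. By (1), $|\alpha|\ge c\delta$.

**Lemma 1.** *Let $J$ be the maximum of $|\alpha^{(l)}(\lambda)|$ over the poles $\lambda$ of $K$ and the integers $l\ge0$ smaller than the multiplicity of $\lambda$. Then $e_r(\delta)\asymp J$, and this order is attained by linear time-invariant predictors.*

*Proof of Lemma 1.* Let $R$ be the sum of the principal parts of $K\alpha$ in $\mathbb C^+$. It is obtained from the derivatives in the definition of $J$ by a fixed linear bijection between finite-dimensional spaces. Hence any fixed norm of $R$ is comparable with $J$.

The row $\hat K=(K\alpha-R)A^{-1}$ belongs to $H^2\cap H^\infty$. Therefore $\hat Y=\hat KZ$, where $Z=(X_0,X_1)^\top$, defines a predictor. Since $\alpha A^{-1}Z=X_0$,
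$$Y-\hat Y=RA^{-1}Z-K(X_0-X).$$
The identity $AA^*=VV^*+\delta^2I$ gives $|A^{-1}V|\le1$ and $\delta|A^{-1}|\le1$, so $\|A^{-1}Z\|_{L_2}\le C$. Thus $Y-\hat Y$ has norm at most $C(J+\delta)\le CJ$ in both $L_1$ and $L_2$. This proves the upper bound for $r=\infty$ and $r=2$, and hence for all $r$ between them.

For the lower bound, let $Z$ be a column of $A$ multiplied by $c/(p+1)$, and let $x=x_0$. By (1), these data are admissible if $c$ is small. The records vanish for $t<0$, and the same is true for the data with the opposite sign. Hence any predictor has error at least $\|y\|_{L_r(-\infty,0)}$ on one of the two.

For $t<0$, $y$ is the inverse transform of the sum of the principal parts of $KX$ in $\mathbb C^+$. By the same finite-dimensional argument, its norm is at least $cJ$ for one of the two columns. $\Box$

From now on we identify $\mathbb C^+$ with the unit disc $\mathbb D$ by a Möbius map, and regard the $E_j$ as subsets of the unit circle. By Definition 4, $u_i-u_j$ is harmonic in any open subset of $\mathbb D$ that meets no regions other than $D_i$ and $D_j$.

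**Lemma 2.** *The segregated state exists, is unique, and has the following properties.*

(i) *Near each zero of $\rho$ in $\mathbb D$, there is a conformal coordinate $\zeta$ in which $\rho=|\operatorname{Re}\zeta^{m/2}|$, with an integer $m\ge2$. Adjacent sectors lie in different regions $D_j$.*

(ii) *A point of $E_j$ has a neighbourhood meeting only $D_j$. A break point between $E_i$ and $E_j$ has a neighbourhood meeting only $D_i$ and $D_j$.*

(iii) *Let $q=(2\partial_z\rho)^2$. Then $q\,dz^2$ extends by reflection to a non-zero meromorphic quadratic differential on the sphere. Its poles are break points and have order at most two.*

(iv) *There are finitely many junctions, and their orders do not exceed the number $n$ of break points.*

*Proof of Lemma 2.* Let $(u_j)$ and $(v_j)$ be two states, and let $d=\sum|u_j-v_j|$. Suppose that $d(z)>0$. After interchanging the states if necessary, there is $i$ with $u_i(z)>0$ and $u_i(z)\ge\sum_jv_j(z)$. Then $d\ge\hat u_i-\hat v_i$, with equality at $z$, and the right-hand side is subharmonic near $z$. Hence $d$ is subharmonic. It is bounded and tends to zero at all boundary points except finitely many, so $d=0$.

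For existence, take Lipschitz functions $g_j$ on the circle with $0\le g_j\le\mathbb I_{E_j}$. Minimize $\sum\int|\nabla u_j|^2$ over non-negative functions with these traces and with $u_iu_j=0$ for $i\neq j$. By Theorems 3.1 and 5.1 of Conti, Terracini and Verzini (2005), a minimizer exists, each $u_j$ is subharmonic, and each $\hat u_j$ is superharmonic.

The constraints are preserved by compactly supported deformations of the disc. Stationarity under these deformations says that $q=\sum(2\partial_zu_j)^2=(2\partial_z\rho)^2$ is holomorphic. Caccioppoli's inequality for the subharmonic function $0\le\rho\le1$ and the mean value inequality for $q$ give
$$|\nabla\rho|^2=|q|\le C(1-|z|)^{-2}. \tag{2}$$

Let $g_j$ increase to $\mathbb I_{E_j}$. By (2), a subsequence of the minimizers converges locally uniformly. Their gradients converge in $L_{1,\rm loc}$, since the functions are subharmonic. So $q$ remains holomorphic in the limit and satisfies (2). The limit also satisfies $\hat u_j\ge2h_j-1$, where $h_j$ is the harmonic measure of $E_j$. This gives the boundary condition and the first part of (ii). Also $q\not\equiv0$: otherwise $\rho\equiv1$, and the regions $D_j$ would disconnect $\mathbb D$.

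Let us prove (i). Suppose that $\rho(z_0)=0$ and that $q$ vanishes at $z_0$ to order $m-2\ge0$. Choose $\zeta$ such that $q\,dz^2=dw^2$, where $w=\zeta^{m/2}$. In the coordinate $w$, we have $\nabla\rho=(\pm1,0)$ a.e. Hence $\rho$ is locally a convex function of $\operatorname{Re}w$ with slopes $\pm1$. It is constant, and therefore zero, on the rays $\operatorname{Re}w=0$. Since $\rho\ge0$, it equals $|\operatorname{Re}w|$. If two adjacent sectors lay in the same $D_j$, then $\hat u_j$ would not be superharmonic.

To study a break point, move it to the origin and map $\mathbb D$ onto the upper half-plane. Near the origin, within the angle $\pi/3$ of either real half-axis, one of the functions $2h_j-1$ is positive. There $\rho$ is bounded and harmonic, with boundary value $1$. Reflection gives $|\nabla\rho|\le C/|z|$ within the angle $\pi/6$, and (2) gives the same bound in the remaining angle. Since $\rho=1$ on the open boundary arcs, $q\,dz^2$ is real along them. This proves (iii).

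In particular, $q$ has no zeros in a small half-disc about the origin. By (i) and simple connectedness, $\rho=|v|$ there, where $v$ is bounded and harmonic and equals $1$ or $-1$ on each boundary radius. The two signs differ, since otherwise a smaller half-disc would lie in one region. Hence $v=\pm(1-\frac2\pi\arg z)+v_1$, with $v_1$ harmonic in a full neighbourhood of the origin. So $v$ is strictly monotone on small semicircles, and $\{\rho>0\}$ has two components near the origin. This proves (ii).

By (iii), $q\,dz^2$ has at most $2n-4$ zeros, counted with multiplicity. A junction of order $m$ and its reflection are both zeros of order $m-2$. This proves (iv). $\Box$

Next we construct the local model for a junction. Let $m\ge3$ and $\sigma=e^{2\pi i/m}$. Let $(c_l)_{l\in\mathbb Z}$ be an $m$-periodic sequence with $c_l\ne c_{l+1}$. For $Y=(f,g)^\top\in\mathbb C^2$ and $|\arg(\sigma^{-l}\xi)|\le\pi/m$, set
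$$\langle Y\rangle_\xi=\max\big(e^{|\operatorname{Re}\xi^{m/2}|}\,|g-c_lf|,\ \ e^{-|\operatorname{Re}\xi^{m/2}|}\,|f|\big).$$
On a ray common to two sectors, take the larger value. Clearly, $|\det(Y,\tilde Y)|\le2\langle Y\rangle_\xi\langle\tilde Y\rangle_\xi$.

**Lemma 3.** *There exist $\gamma\in[0,(m-2)/4]$ and entire functions $Y_\pm:\mathbb C\to\mathbb C^2$ such that $\det(Y_-,Y_+)=1$ and, uniformly in $|\xi|\ge1$ and $v\in\mathbb C^2$,*
$$\langle v_1Y_-(\xi)+v_2Y_+(\xi)\rangle_\xi\asymp|v_1||\xi|^{-\gamma}+|v_2||\xi|^{\gamma}. \tag{3}$$
*If $m=4$, then $\gamma=|\arg\tau|/(2\pi)$. If $c_l=\sigma^{-l}$, then $\gamma=(m-2)/4$ and the first component of $Y_-(0)$ is zero.*

*Proof of Lemma 3.* We use two classical theorems (see Sibuya (1990)).

- *The Malgrange–Sibuya theorem.* Let finitely many open sectors cover a punctured neighbourhood of $\infty$, with only cyclically consecutive ones overlapping. On the overlaps, let holomorphic matrices be given that tend to $I$ faster than any power of $1/\xi$. Then, on slightly smaller sectors and for large $|\xi|$, they can be written as $H_{l-1}H_l^{-1}$, where $H_l=I+O(1/\xi)$ is holomorphic in the $l$th sector.
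- *Birkhoff's factorization theorem.* If a matrix $P$ is holomorphic and invertible for large $|\xi|$, then there is an entire, everywhere invertible matrix $E$ such that $P^{-1}E$ is meromorphic at $\infty$.

*Step 1: a solution near infinity.* Define linear forms $B_l(Y)=t_l(g-c_lf)$, where $t_0=t_1=1$ and
$$t_{l+1}(c_l-c_{l+1})=t_{l-1}(c_l-c_{l-1}).$$
Then $B_{l+1}-B_{l-1}=s_lB_l$ for some constants $s_l$, and $t_{l+m}/t_l$ depends only on the parity of $l$. On the universal cover of $\{\xi\ne0\}$, set $G_l=\exp((-1)^l\xi^{m/2})B_l$. Then
$$G_{l+1}-G_{l-1}=s_l\exp\big(-2(-1)^l\xi^{m/2}\big)G_l. \tag{4}$$

Let $Q_l$ be the matrix with rows $G_l$ and $G_{l+1}$, the even index coming first. Its determinant is a non-zero constant independent of $l$. In the sector $2\pi l/m\le\arg\xi\le2\pi(l+1)/m$, we have $\langle Y\rangle_\xi\asymp|Q_lY|$.

Further, $Q_{l+m}(e^{2\pi i}\xi)=MQ_l(\xi)$, where $M$ is constant, independent of $l$, and $\det M=1$. The matrix $M$ is diagonal for even $m$ and antidiagonal for odd $m$. In both cases
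$$M=U\operatorname{diag}(e^{2\pi i\mu},e^{-2\pi i\mu})U^{-1},\qquad \mu'=\operatorname{Re}\mu\in[-\tfrac12,\tfrac12].$$
For $m=4$, the eigenvalues are $(t_4/t_0)^{\pm1}=\tau^{\pm1}$.

The matrices $P_l=Q_l^{-1}U\operatorname{diag}(\xi^\mu,\xi^{-\mu})$ satisfy $P_{l+m}(e^{2\pi i}\xi)=P_l(\xi)$. By (4), $P_{l-1}^{-1}P_l-I$ is exponentially small in a narrow sector about the ray $\arg\xi=2\pi l/m$. By the Malgrange–Sibuya theorem, the matrices $P_lH_l$ glue to a single-valued matrix $P$ for large $|\xi|$, and $\det P$ has a non-zero limit at $\infty$. Since $|\mu'|\le1/2$, the matrices $H_l^{\pm1}$ remain bounded after conjugation by $\operatorname{diag}(\xi^\mu,\xi^{-\mu})$. Hence
$$\langle Pw\rangle_\xi\asymp|\xi|^{\mu'}|w_1|+|\xi|^{-\mu'}|w_2| .$$

*Step 2: entire solutions.* Consider non-zero entire functions $Y$ for which $w=P^{-1}Y$ is meromorphic at $\infty$. For them $\langle Y\rangle_\xi\asymp|\xi|^{d(Y)}$, where
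$$d(Y)=\max(\mu'+\deg w_1,\ -\mu'+\deg w_2).$$
The *leading vector* of $Y$ consists of the coefficient of $\xi^{d(Y)-\mu'}$ in $w_1$ and the coefficient of $\xi^{d(Y)+\mu'}$ in $w_2$. The coefficient of a non-integer power is taken to be zero. The leading vector is non-zero.

The columns of Birkhoff's matrix $E$ are such functions. Their determinant is entire, has no zeros and grows polynomially, so it is constant. Thus there are pairs $Y_1,Y_2$ with determinant $1$. For these pairs, $d(Y_1)+d(Y_2)$ is non-negative and takes values in a closed discrete set. Choose a pair with the smallest sum, ordered so that $d(Y_1)\le d(Y_2)$.

If the sum were positive, the leading vectors would be proportional, since the determinant is bounded. Then $j=d(Y_2)-d(Y_1)$ would be an integer, and subtracting a multiple of $\xi^jY_1$ from $Y_2$ would reduce the sum. Hence the sum is zero.

Set $Y_-=Y_1$, $Y_+=Y_2$ and $\gamma=d(Y_2)\in\pm\mu'+\mathbb Z$. The upper bound in (3) is immediate. The lower bound follows by taking determinants with $Y_\pm$.

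*Step 3: the bound on $\gamma$.* Let $Y_-=(f,g)^\top$. The function $|\operatorname{Re}\xi^{m/2}|$ varies by $O(1)$ on the disc of radius $|\xi|^{1-m/2}$ about $\xi$. Cauchy's estimates for $f$ and $g-c_lf$ on this disc give
$$|fg'-f'g|\le C|\xi|^{m/2-1-2\gamma}.$$

Suppose that $\gamma>(m-2)/4$. Then this Wronskian vanishes, so $Y_-=hY_0$ with a scalar entire function $h$ and a constant vector $Y_0$. In the sectors where $B_l(Y_0)\ne0$,
$$\log|h|\le C-\gamma\log|\xi|-|\operatorname{Re}\xi^{m/2}| .$$
In the other sectors, the same bound holds with the last sign reversed. No two of the latter sectors are adjacent. Hence the mean of $\log|h|$ over large circles tends to $-\infty$, which is impossible.

Thus $\gamma\le(m-2)/4$. For $m=4$, this forces $\gamma=|\mu'|=|\arg\tau|/(2\pi)$.

*Step 4: the case $c_l=\sigma^{-l}$.* Let $\mathsf y(\xi)=\xi^{1/2}\mathsf K_{1/m}(\xi^{m/2})$, where $\mathsf K$ is the modified Bessel function of the second kind. Then $\mathsf y=g-f$, where $g$ and $f/\xi$ are entire functions of $\xi^m$. Hence $g-\sigma^{-l}f=\mathsf y(\sigma^{-l}\xi)$. The standard asymptotics gives
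$$|\mathsf y(\xi)|\le C|\xi|^{-(m-2)/4}e^{-\operatorname{Re}\xi^{m/2}},\qquad|\arg\xi|\le2\pi/m,\quad|\xi|\ge1 .$$
So $Y=(f,g)^\top$ satisfies $\langle Y\rangle_\xi\le C|\xi|^{-(m-2)/4}$. Write $Y=v_1Y_-+v_2Y_+$ with entire $v_1,v_2$. By (3), Step 3 and Liouville's theorem, $v_2=0$, $v_1$ is constant, and $\gamma=(m-2)/4$. Finally, $f(0)=0$. $\Box$

Let $\Lambda=\frac12|\log\delta|$. For $F=(f,g)^\top$ and $z\in\overline{D_j}$, set
$$\|F\|_z=\max\big(e^{\Lambda\rho(z)}|g-\Phi_j(z)f|,\ \ e^{-\Lambda\rho(z)}|f|\big).$$
If there are several such $j$, take the largest value. By Lemma 2(ii), $\Phi_j$ is holomorphic near $\overline{D_j}$.

Let $S$ consist of the junctions, the break points, and the points where two pieces meet and have equal values. This set is finite.

**Lemma 4.** *Let $\varphi$ be regular, and let $Q\subset\mathbb D\setminus S$ be compact. There is $C$ with the following property for all large $\Lambda$. If $F:\mathbb D\to\mathbb C^2$ is bounded and holomorphic, and $\|F(z)\|_z\le1$ a.e. on the circle, then $\|F(z)\|_z\le C$ on $Q$.*

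*Proof of Lemma 4.* Let $\nu(z)=\log\|F(z)\|_z$. All subharmonic functions below are bounded above, so the maximum principle needs their bounds on the unit circle only almost everywhere.

*Step 1: estimates near $S$.* For $s\in S$, let $M_s(\varepsilon)$ be the supremum of $\nu$ over $\{z\in\mathbb D:|z-s|=\varepsilon\}$. We claim that, for each small fixed $\varepsilon$,
$$M_s(\varepsilon)\le C_1+\max(0,M_s(2\varepsilon)), \tag{5}$$
with $C_1$ independent of $F$ and $\Lambda$.

Near a point where only $\Phi_i$ and $\Phi_j$ meet, set
$$\psi_{ij}=\max\big(\Lambda(u_i-u_j)+\log|g-\Phi_if|,\ \ \Lambda(u_j-u_i)+\log|g-\Phi_jf|\big).$$
This function is subharmonic, and
$$\nu+\log|\Phi_i-\Phi_j|-C\le\psi_{ij}\le\nu+C. \tag{6}$$
If $s$ is not a junction, (5) follows from the maximum principle for $\psi_{ij}$.

Let $s$ be a junction. If the pieces meeting at $s$ are constants, set $\tilde F=F$. Otherwise there are three of them, say $\Phi_1,\Phi_2,\Phi_3$. Let $\Delta_1,\Delta_2,\Delta_3$ be the differences $\Phi_2-\Phi_3$, $\Phi_3-\Phi_1$, $\Phi_1-\Phi_2$, divided by the largest power of $z-s$ that divides all three. Set $b_j=\Phi_j(s)$ if these values are distinct, and take any distinct $b_j$ otherwise. Define $\tilde F=(\tilde f,\tilde g)^\top$ by
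$$(b_2-b_3)(\tilde g-b_1\tilde f)=\Delta_1\,(g-\Phi_1f) \tag{7}$$
and its two cyclic permutations. These equations are consistent, since both sides sum to zero. The linear map $F\mapsto\tilde F$ is holomorphic in $z$ near $s$ and invertible for $z\ne s$. If the values $\Phi_j(s)$ are distinct, it is the identity at $s$.

Apply Lemma 3 to the constants now attached to the sectors at $s$. With $\kappa=\Lambda^{2/m}$ and $\zeta$ from Lemma 2(i), define a holomorphic vector $v$ by
$$\tilde F=v_1\kappa^{\gamma}Y_-(\kappa\zeta)+v_2\kappa^{-\gamma}Y_+(\kappa\zeta). \tag{8}$$
By (3) and (7), on compact subsets of a punctured neighbourhood of $s$,
$$\|F\|_z\asymp\langle\tilde F\rangle_{\kappa\zeta}\asymp|v|. \tag{9}$$
The maximum principle for $v$ now gives (5).

*Step 2: a subharmonic substitute for $\nu$.* Let $X=\{z\in\mathbb D:\operatorname{dist}(z,S)\ge\varepsilon\}$. Each point of $\overline X$ is the centre of a disc $U$ with a subharmonic function $\psi_U$ on $U\cap\mathbb D$ such that $\nu-C_0\le\psi_U\le\nu+C_0$. Indeed, take $\nu$ itself if only one piece meets at the point, and $\psi_{ij}$ if two do.

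Choose finitely many of these discs whose concentric halves cover $\overline X$, and a common $C_0$. Choose smooth functions $\chi_U\le0$ equal to $0$ on the half-size disc and to $-3C_0$ near $\partial U$. Set
$$\Psi(z)=C'|z|^2+\max_{U\ni z}\big(\psi_U(z)+\chi_U(z)\big),$$
where $C'$ makes every $C'|z|^2+\chi_U$ subharmonic. The term with index $U$ does not contribute to the maximum near $\partial U$. Hence $\Psi$ is subharmonic near $X$, and $\nu-C_2\le\Psi\le\nu+C_2$, with $C_2$ independent of $F$ and $\Lambda$.

*Step 3: removal of the inner boundaries.* Let $b(z)=\sum_{s\in S}\log(|z-s|/2)$, so that $b\le0$ in $\mathbb D$. Fix $\varepsilon$ so small that the closed discs of radius $2\varepsilon$ about the points of $S$ are disjoint, miss $Q$, and
$$\max_{|z-s|=\varepsilon}b\le\min_{|z-s|=2\varepsilon}b-\tfrac12,\qquad s\in S.$$

Let $L=2(C_1+2C_2+1)$ and $T=\sup_X(\nu+Lb)<\infty$. By (5), on the arcs $|z-s|=\varepsilon$,
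$$\nu+Lb\le C_1-L/2+\max(0,T).$$
On the unit circle, $\nu+Lb\le0$ a.e. The maximum principle for $\Psi+Lb$ gives
$$T\le\max\big(2C_2,\ \max(0,T)-1\big).$$
Hence $T\le2C_2$, and $\nu\le2C_2-Lb\le C$ on $Q$. $\Box$

*Proof of Theorem 1.* Let $F_i=(f_i,g_i)^\top$, $i=1,2$, be the columns of $\delta^{-1/2}A$, and let $\mathbf f=(f_1,f_2)=\delta^{-1/2}\alpha$. By (1), $\|F_i\|_z\le C$ a.e. on the circle, so Lemma 4 applies. Also, for every $j$,
$$c\le|\det(F_1,F_2)|\le2|\mathbf f|\max_i|g_i-\Phi_jf_i|. \tag{10}$$
By assumption, each pole $\lambda$ either lies outside $S$ or is a junction with distinct values.

If $\lambda\notin S$, Lemma 4 gives $|\mathbf f(\lambda)|\le Ce^{\Lambda\rho(\lambda)}$. Together with (10), it also gives the reverse bound. Hence $|\alpha(\lambda)|\asymp\delta^{\theta(\lambda)}$.

Let $\lambda$ be a junction. Consider the matrix whose columns are the vectors $v$ in (8) for $F_1$ and $F_2$. It is bounded at $\lambda$, by Lemma 4, (9) and the maximum principle. Since $\tilde F_i(\lambda)=F_i(\lambda)$, its determinant at $\lambda$ equals $\det(F_1,F_2)(\lambda)$, so its inverse is bounded there too. Let $f_\pm$ be the first components of $Y_\pm(0)$; they are not both zero. Then (8) gives
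$$|\mathbf f(\lambda)|\asymp|f_-|\kappa^{\gamma}+|f_+|\kappa^{-\gamma}.$$
Therefore $|\alpha(\lambda)|\asymp\delta^{1/2}\Lambda^{\beta}$, where
$$\beta=2\gamma/m\ \text{ if }f_-\ne0,\qquad\beta=-2\gamma/m\ \text{ if }f_-=0 .$$
Since $\theta(\lambda)=1/2$, Lemma 1 gives the formula for $e_r(\delta)$. Statements (i) and (iv) follow from Lemma 3.

A constant invertible linear change of $(f,g)$ acts on the numbers $c_l$ and on the ratio $g/f$ by the same Möbius map, and it preserves (3). For $c_l=\sigma^{-l}$, this ratio for $Y_-(0)$ is $\infty$. Hence, for any Möbius image of this sequence, $\gamma=(m-2)/4$, and $f_-=0$ exactly when the map is affine. This proves (ii). It also proves (iii), since any three distinct numbers are such an image. $\Box$

*Proof of Theorem 2.* Let us prove (i). Let $\lambda$ be a pole of $K$. By Lemma 1 and (10), it suffices to find $j$ such that
$$|g_i-\Phi_jf_i|(\lambda)\le C\Lambda^{1/2-1/n},\qquad i=1,2 .$$
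If $\lambda\notin S$, this follows from Lemma 4. If $\lambda\in S$ is not a junction, it follows from Lemma 4, (6), and the maximum principle on a small disc about $\lambda$.

If $\lambda$ is a junction, the vectors $v$ in (8) are bounded at $\lambda$ as before. Hence $|\tilde F_i(\lambda)|\le C\kappa^\gamma\le C\Lambda^{1/2-1/m}$, and $m\le n$ by Lemma 2(iv). For constant pieces this is the required bound. For three pieces it follows from (7), since some $\Delta_j(\lambda)$ is non-zero.

Let us prove (ii). Use the coordinate $z=(p-a)/(p+a)$, and let $\sigma=e^{2\pi i/n}$. The pole is at $z=0$, and $\varphi=\sigma^{-l}$ on the arc $|\arg(\sigma^{-l}z)|<\pi/n$. Set
$$\rho(z)=\frac4\pi\big|\operatorname{Re}\arctan z^{n/2}\big|, \tag{11}$$
and let $u_l$ equal $\rho$ in the sector subtended by the $l$th arc and zero elsewhere.

Then $u_l$ is subharmonic and tends to $1$ on its arc. The function $\hat u_l$ is harmonic inside each sector and across the two sides of the $l$th sector. It has local maxima on the other dividing rays. Hence it is superharmonic in the punctured disc and, being continuous, in $\mathbb D$.

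So $(u_l)$ is the segregated state, and $\theta(0)=1/2$. For $n=2$ there is no junction. For $n\ge3$, the origin is a junction of order $n$ with $c_l=\sigma^{-l}$. In both cases Theorem 1 gives the stated order. $\Box$

*Proof of Corollary 1.* For two pieces, the segregated state consists of the positive and negative parts of $2h_1-1$, and there are no junctions. This gives (i).

For (ii), the map $z=(p-a)/(p+a)$ sends $i\Omega,\ 0,\ -i\Omega$ to $e^{i\pi/3},\ -1,\ e^{-i\pi/3}$. Hence $\rho$ is given by (11) with $n=3$, and $p=a$ is a junction. Listed counterclockwise, the pieces are $0$, $1+ip/\Omega$, $1-ip/\Omega$. Their values at $a$ are $0$, $1+i/\sqrt3$, $1-i/\sqrt3$, that is,
$$c_l=\tfrac23\big(1-e^{-2\pi il/3}\big).$$
Theorem 1(ii) gives $\beta=-1/6$. $\Box$

*Proof of Corollary 2.* Suppose that four pieces meet at a junction $s$. By Lemma 2, its order is $4$, and $s$ is the only zero of $q$ in $\mathbb C^+$. Hence $\rho$ is locally, and therefore globally, the modulus of a harmonic function. The boundary values $\pm1$ of this function change sign at each break point. So $\rho=|2h-1|$, where $h$ is the harmonic measure of $\{i\omega:\Omega_1<|\omega|<\Omega_2\}$.

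The point $s$ is the only critical point of $h$, and $h$ is invariant under $p\mapsto\Omega_1\Omega_2/p$. Thus $s=\sqrt{\Omega_1\Omega_2}$. The equation $h(s)=1/2$ reads $\arctan\sqrt{\Omega_2/\Omega_1}=3\pi/8$, which gives $\Omega_2/\Omega_1=3+2\sqrt2$. $\Box$

**Remark 1.** The lower bounds were obtained with $\eta_0=0$. Hence all the orders above remain the same if the process itself is recorded exactly and only the filter output is noisy.

**Remark 2.** Theorem 2(i) fails if the pieces may have poles in $\mathbb C^+$ and a single piece is allowed: the filter $\varphi(\omega)=K(i\omega)$ outputs $y$ itself, so $e_2(\delta)\le\delta$. We have not determined the exact order for non-regular filters or for kernels with multiple poles.

## References

Conti, M., Terracini, S., and Verzini, G. (2005). A variational problem for the spatial segregation of reaction–diffusion systems. *Indiana Univ. Math. J.* **54**; arXiv:math/0312210.

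Deift, P., and Zhou, X. (1993). A steepest descent method for oscillatory Riemann–Hilbert problems. *Ann. of Math.* **137**, 295–368.

Dokuchaev, N. (2008). The predictability of band-limited, high-frequency, and mixed processes in the presence of ideal low-pass filters. *J. Phys. A* **41**, 382002; arXiv:0708.0347.

Dokuchaev, N. (2012). On predictors for band-limited and high-frequency time series. *Signal Processing* **92**; arXiv:1112.0100.

Dokuchaev, N. (2023). Near-ideal predictors and causal filters for discrete time signals. arXiv:2302.14255.

Dokuchaev, N. (2024). On predictors and filters for non-decaying unbounded continuous time signals. arXiv:2405.05566.

Ehrhardt, T., and Spitkovsky, I. (2002). Factorization of piecewise constant matrix functions and systems of linear differential equations. *St. Petersburg Math. J.* **13**.

Eremenko, A., and Sodin, M. (1991). The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory. *Algebra i Analiz* **3**, no. 1.

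Grabovsky, Y., and Hovsepyan, N. (2021). Optimal error estimates for analytic continuation in the upper half-plane. *Comm. Pure Appl. Math.* **74**.

Katzarkov, L., Noll, A., Pandit, P., and Simpson, C. (2015). Harmonic maps to buildings and singular perturbation theory. *Comm. Math. Phys.* **336**; arXiv:1311.7101.

Lanzara, F., Montefusco, E., Nesi, V., and Spadaro, E. (2024). Generic configurations in 2D strongly competing systems. arXiv:2411.19867.

Sibuya, Y. (1990). *Linear Differential Equations in the Complex Domain: Problems of Analytic Continuation.* American Mathematical Society.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* **60**.

Wang, K., and Zhang, Z. (2010). Some new results in competing systems with many species. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **27**.

Wiener, N., and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.* **98**, 111–150.
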